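# Generic Switched ARX Systems under Rich Switching Can Be Identified When Nearly Half of the Measurements Are Faulty

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many adversarial output faults can be tolerated in set membership identification of a switched ARX system with hidden switching. We consider scalar systems with a known number of submodels, orders $1\le n_c\le n_a$, and known bounds on the coefficients and initial conditions. The input is bounded and random, and each submodel has probability bounded away from zero of being active at each step. Methods that discard corrupted regression rows are defeated by a fault rate of $1/(n_a+1)$, or by the frequency of the rarest submodel. We show that, for almost every system, the true limit is $1/2$. From a sufficiently long record with process noise bounded by $\epsilon$, any fixed fault rate below $1/2$ allows identification with error $O(\epsilon)$, with high probability. We also find the order of the gap to $1/2$. Without noise, $T$ measurements tolerate $T/2-\Theta(\log T)$ faults. With noise, for systems that are stable under arbitrary switching, the critical rate is $1/2-\Theta\big(\log\log(1/\epsilon)/\log(1/\epsilon)\big)$. For bounded outputs, a dynamic program attains the error bound up to a constant factor. Its cost is linear in $T$ and polynomial in $1/\epsilon$, but exponential in the orders and the number of submodels.

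*Key words:* System identification, hybrid systems, sensor faults, breakdown point.

## 1 Introduction and Motivation

Algebraic [17], bounded-error [2,8] and sparsity-based [1] methods identify a switched ARX system by treating each regression row as a separate data point. Ozay, Lagoa and Sznaier [12], following [13], incorporate sensor faults into this picture by deleting as few rows as possible from the Veronese matrix. A faulty output appears in $n_a+1$ rows, and they use the number of deleted rows as a proxy for the number of faults.

Deleting rows has two limits, which persist even if the fault times are revealed. If every $(n_a+1)$-th output is faulty, no row survives. If the sensor fails whenever a certain submodel is active, no surviving row involves that submodel. This suggests asking whether these limits belong to the problem or only to the proxy. *How many faults can be tolerated if one counts the faults themselves?*

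We show that, for generic systems under random inputs and rich switching, the answer is nearly one half of the record, whatever the order and however rare a submodel may be. The autoregressive memory that spreads a fault over several rows also spreads information about each submodel over all later outputs. Our main structural result is that, once a certain finite pattern of modes has occurred, the dependence of *one* output on the past inputs determines all the submodels. This remains true against competing models with arbitrary switching sequences. It follows that any positive fraction of the outputs, chosen by an adversary, suffices for identification. The second part of the paper shows that the remaining gap to $1/2$ has the order given by our bounds. The obstruction is that a wrong model can use its own hidden switching to steer its state onto the true one.

For time-invariant series, the propagation of outliers is classical [9], and filtering residuals to contain it is an established remedy [11]. The one-half limit is also familiar in secure estimation [5] and identification [16] of time-invariant systems, where a fixed subset of several sensors is attacked. The recovery guarantees in [7,18] concern attacks on the dynamics of an unswitched system whose state is measured correctly. For switched systems, excitation conditions without faults are given in [10,14], and recent work on errors in variables [6] treats random measurement noise. To our knowledge, no earlier guarantee for hidden switching passes the two limits of row deletion.

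The proofs borrow three ideas: irreducibility of pairs of companion matrices [3], escape from subvarieties [4], and greedy digit expansions [15]. They are combined with a standard net and small-ball argument. All that is needed is proved below.

Section 2 introduces the models and the genericity conditions. Section 3 states the problem and proves the identification guarantees. Section 4 proves the converse bounds. Sections 5 and 6 contain examples and closing remarks.

## 2 Preliminaries

### 2.1 Notation

We write $n=n_a$ and $q=n_c$, and assume throughout that $1\le q\le n$ and that there are $s\ge2$ submodels. A *word* is a finite sequence $w=w_0w_1\cdots$ with letters in $[s]=\{1,\dots,s\}$. An *occurrence* of one word in another is a position at which it starts as a consecutive subword. The word consisting of $m$ copies of $i$ is $i^m$. The Veronese map of degree $M$ is $\nu_M$. For subspaces of equal dimension,
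$$\operatorname{gap}(E,F)=\max_{x\in E,\ \|x\|=1}\operatorname{dist}(x,F),$$
which is a metric.

### 2.2 Models and backward impulse responses

A model $p=(a,c)$ is a list of $s$ submodels, with dynamics
$$y_t=\sum_{j=1}^{n}a_j(\sigma_t)y_{t-j}+\sum_{j=1}^{q}c_j(\sigma_t)u_{t-j}+\eta_t,\qquad t=1,\dots,T.\tag{1}$$
The a priori model set is $\mathcal P=[-R,R]^{s(n+q)}$, where $R\ge1$. The distance $\operatorname{dist}(p,p')$ is the $\ell_\infty$ distance, minimized over relabelings of the submodels. For a given input, an *$\epsilon$-trajectory* of $p$ is a solution of (1) for some switching sequence, some initial outputs in $[-R,R]$, and some noise with $|\eta_t|\le\epsilon$.

Let $A_i$ be the companion matrix with first row $a(i)$, acting on the state $x_t=(y_t,\dots,y_{t-n+1})^T$. Put $A_w=A_{w_0}A_{w_1}\cdots$. For a row vector $z$ and a word $w$, define
$$g_k=zA_{w_0}\cdots A_{w_{k-1}}e_1,\qquad h_k=\sum_{j=1}^qc_j(w_{k-j})g_{k-j},\tag{2}$$
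where terms with $k-j<0$ are omitted. If $z=e_1^T$ and $w_k=\sigma_{t-k}$, then $h_k$ is the coefficient of $u_{t-k}$ in $y_t$, for $1\le k\le t$. We call this sequence the *backward impulse response* of $w$.

Fix $m=n+2q-1$. For $w\in[s]^m$, define the $n\times(n+q)$ matrix $H_p(w)$ by
$$(h_q,\dots,h_m)=zH_p(w),$$
and let $E(w)$ be its row space. The backward impulse response of a longer word satisfies
$$(h_{\ell+q},\dots,h_{\ell+m})=z_\ell H_p(w_\ell\cdots w_{\ell+m-1}),\qquad z_\ell=e_1^TA_{w_0}\cdots A_{w_{\ell-1}}.\tag{3}$$

For $\alpha\in\mathbb R^n$, let $S(\alpha)\subset\mathbb R^{n+q}$ be the $n$-dimensional space of sequences obeying $x_k=\sum_j\alpha_jx_{k-j}$. By the Cayley–Hamilton theorem, the rows of $H_p(i^m)$ lie in $S(a(i))$ for every model $p$.

### 2.3 Regular models

**Definition 1.** *A model $p=(a,c)$ is regular if the following conditions hold.*

1. *All $a_n(i)$ and $c_1(i)$ are nonzero, and the value of*
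$$\chi(i,j)=\frac{a_1(i)c_1(j)+c_2(i)}{c_1(i)}$$
*determines $i$. Here $c_2=0$ if $q=1$.*
2. *Two of the submodels have no common pole. Each of these two has simple poles, and no quotient of two of its distinct poles is a root of unity.*
3. *The spaces $E(w)$, $w\in[s]^m$, have dimension $n$ and are pairwise distinct.*
4. *If the rows of $H_{(a,c')}(w)$ lie in $E(w)$ for all $w\in[s]^m$, then $c'$ is a scalar multiple of $c$.*

**Lemma 1.** *Lebesgue-almost every model is regular.*

**Lemma 2.** *For a regular model there are a word $W$ and a number $\alpha_0>0$ with the following property. Take any row vector $z$, any $v\in[s]^{m+1}$, and any coloring of the occurrences of $v$ in $W$ with $s^{m+1}$ colors. Then there are $n$ occurrences $\ell$ of one color such that the matrix with rows $zA_{W_0}\cdots A_{W_{\ell-1}}$ has least singular value at least $\alpha_0\|z\|$.*

These lemmas are proved in Appendices A and B. We fix such a $W$ and call it the *key word*.

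## 3 Set Membership Identification with Faulty Measurements

From now on, $y$ is an $\epsilon$-trajectory of a regular model $p$, with switching sequence $\sigma$. The coefficients of $p$ and the initial outputs lie in $(-R,R)$.

**Assumption 1.** *The inputs are independent and supported on $[-1,1]$, with densities between $1/B$ and $B$ on that interval.*

**Assumption 2.** *The switching sequence is independent of the input, and*
$$\Pr(\sigma_t=i\mid\sigma_1,\dots,\sigma_{t-1})\ge\mu>0\quad\text{for all }i,t.$$

For example, any Markov chain with positive initial and transition probabilities is allowed. The noise and the faults may depend arbitrarily on the whole of $(u,\sigma)$. Large constants $C,C_1,\dots$, small constants $\theta>0$, and constants in $O(\cdot)$ depend only on $p,R,B,\mu$. They may change between occurrences.

We observe $u$ and a sequence $\tilde y$ that differs from $y$ at no more than $f$ of the times $1,\dots,T$. The consistency set is
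$$\mathcal T_f(\tilde y)=\{p'\in\mathcal P:\ \text{some $\epsilon$-trajectory of $p'$ differs from $\tilde y$ at no more than $f$ times}\}.$$
Competing models need not be regular, and their switching is unrestricted.

**Problem 1 (Fault tolerance).** *Determine for which $f$ the following quantity is small:*
$$\operatorname{err}(f)=\sup_{\tilde y}\ \sup_{p'\in\mathcal T_f(\tilde y)}\operatorname{dist}(p,p'),$$
*where $\tilde y$ ranges over all corruptions of $y$ with at most $f$ faults.*

This is the worst error of an interpolatory algorithm. If two sequences differ at no more than $2f$ times, splitting these times in two gives a sequence within $f$ faults of both. Therefore
$$\operatorname{err}(f)=\sup\{\operatorname{dist}(p,p'):\ \text{some $\epsilon$-trajectory of $p'\in\mathcal P$ equals $y$ at $T-2f$ or more times}\}.\tag{4}$$

### 3.1 One backward impulse response determines the model

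**Theorem 1.** *Let $p$ be regular and let $p'\in\mathcal P$. Let $w,w'$ be words of length $L$ such that $w$ contains $W$. Let $h$ and $h'$ be the backward impulse responses of $w$ under $p$ and of $w'$ under $p'$. Then*
$$\operatorname{dist}(p,p')\le C^L\max_{1\le k\le L}|h_k-h'_k|.$$

*Proof:* Let $\Delta_0$ be the maximum on the right, and let $W$ occur in $w$ at position $\ell_0$. Since the $A_i$ are invertible, $\|z_{\ell_0}\|\ge C_1^{-L}$ for some $C_1\ge1$. Put $\Delta=C_1^L\Delta_0$. It suffices to show that $\operatorname{dist}(p,p')=O(\Delta)$. As $\mathcal P$ is bounded, we may assume that $\Delta$ is below a small constant.

*Step 1: matching subspaces.* For each $v\in[s]^m$, choose an $n$-dimensional space $F(v)$ containing the rows of $H_{p'}(v)$. For constant words choose $F(i^m)=S(a'(i))$.

Now let $v\in[s]^{m+1}$, and write $v^-$ and $v^+$ for its prefix and suffix of length $m$. Color each occurrence of $v$ in our copy of $W$ by the subword of $w'$ occupying the same positions. Lemma 2, with $z=z_{\ell_0}$, gives a color $\psi(v)$ and $n$ occurrences $\ell$ of that color. At each of them, (3) shows that
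$$\operatorname{dist}\big(z_\ell H_p(v^-),F(\psi(v)^-)\big)=O(\Delta_0),\qquad
\operatorname{dist}\big(z_\ell A_{v_0}H_p(v^+),F(\psi(v)^+)\big)=O(\Delta_0).$$
The matrix with rows $z_\ell$ has least singular value at least $\alpha_0C_1^{-L}$, and the matrices $H_p(v^\pm)$ have full row rank. Hence
$$\operatorname{gap}\big(E(v^\pm),F(\psi(v)^\pm)\big)=O(\Delta).\tag{5}$$

*Step 2: matching labels.* The $s^m$ spaces $E(v)$ are a fixed positive distance apart. By (5), each is within $O(\Delta)$ of some $F(v')$, and no $F(v')$ can be that close to two of them. There are only $s^m$ words $v'$. So each $v$ has exactly one such partner $\phi(v)$, and $\phi$ is a bijection of $[s]^m$.

By (5), $\phi(v^\pm)=\psi(v)^\pm$ for all $v\in[s]^{m+1}$. Thus $\phi$ sends the successive length-$m$ windows of any word to the successive windows of another word. Taking $v=i^{m+1}$ gives $\phi(i^m)=\pi(i)^m$ for a permutation $\pi$.

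Suppose that $v\in[s]^m$ ends in $i$, and append $m-1$ more copies of $i$. The last window is $i^m$ and starts at the last position of $v$. So $\phi(v)$ ends in $\pi(i)$. If instead we prepend $m-1$ arbitrary letters to $v$, every position of $v$ becomes the last position of a window. It follows that $\phi$ applies $\pi$ letter by letter. After relabeling $p'$, we have
$$\operatorname{gap}(E(v),F(v))=O(\Delta)\quad\text{for all }v\in[s]^m.\tag{6}$$

*Step 3: matching coefficients.* By condition 3, $E(i^m)=S(a(i))$. Take the elements of this space whose first $n$ entries form a unit coordinate vector. By (6), they satisfy the recursion defining $S(a'(i))$ up to $O(\Delta)$. This gives $a'=a+O(\Delta)$.

Consequently $H_{(a,c')}(v)=H_{p'}(v)+O(\Delta)$, and by (6) its rows lie within $O(\Delta)$ of $E(v)$. The components of these rows orthogonal to $E(v)$, taken over all $v$, form a fixed linear function of $c'$. By condition 4 its kernel is $\mathbb Rc$. Hence $c'=\kappa c+O(\Delta)$ for a bounded scalar $\kappa$.

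Finally, let $w$ begin with $ij$ and let $w'$ begin with $i'j'$. Comparing $h_1$ with $h_1'$, and $h_2$ with $h_2'$, gives
$$c_1(i)=\kappa c_1(i')+O(\Delta),\qquad c_1(i)\chi(i,j)=\kappa c_1(i')\chi(i',j')+O(\Delta).$$
Thus $\chi(i,j)-\chi(i',j')=O(\Delta)$. Condition 1 forces $i=i'$, and then $\kappa=1+O(\Delta)$. □

### 3.2 From impulse responses to a single record

An impulse response is not observed: the record contains only one number at each time. We now show that sufficiently many such numbers are enough.

Call an interval of times *informative* if $\sigma$, read backward over that interval, contains $W$. A set $\mathcal I\subset\{1,\dots,T\}$ has *depth at least $K$* if it contains times $t_1<\dots<t_K$ such that every interval $(t_{j-1},t_j]$ is informative, where $t_0=0$. Put $d=s(n+q)+2n$.

**Theorem 2.** *Let $p$ be regular and let Assumption 1 hold. Fix $0<\epsilon\le1$, $1\le K\le T$ and $0<\beta<1$. With probability at least $1-\beta$ over the input, the following holds simultaneously for all $\sigma$, all $\epsilon$-trajectories $y$ of $p$ with switching $\sigma$, all $p'\in\mathcal P$, and all $\epsilon$-trajectories $y'$ of $p'$. If $\{t:|y_t-y'_t|\le\epsilon\}$ has depth at least $K$, then*
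$$\operatorname{dist}(p,p')\le(C^T/\beta)^{1/K}\,\epsilon^{1-d/K}.\tag{7}$$

*Proof:* All $\epsilon$-trajectories are bounded by $C^T$. Round $p'$ and both sets of initial outputs to a grid of mesh $\epsilon C_1^{-T}$ within the a priori bounds, leaving the outputs at times $t\ge1$ unchanged. For large $C_1$, this changes each equation error by at most $\epsilon$. The rounded model $\bar p'$ is within $\epsilon$ of $p'$, and the grid has at most $(C^T/\epsilon)^d$ points.

Write $y=y^\circ+e$, where $y^\circ$ is the noise-free response from the rounded initial outputs. Then $e$ has zero initial values and
$$\Big|e_t-\sum_ja_j(\sigma_t)e_{t-j}\Big|\le2\epsilon.$$
The integers $N_t=\lfloor e_t/\epsilon\rfloor$ therefore satisfy
$$\Big|N_t-\sum_ja_j(\sigma_t)N_{t-j}\Big|\le3+nR.$$
For a given model and switching sequence, at most $(7+2nR)^T$ integer sequences do so. This collection does not depend on $u$. Define $y'^\circ$ and $N'$ in the same way, using $\bar p'$ and the switching sequence $\sigma'$ of $y'$.

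A *configuration* consists of a grid point, sequences $\sigma,\sigma',N,N'$ as above, and times $t_1<\dots<t_K$ with informative intervals. There are at most $C^T\epsilon^{-d}$ configurations. A pair $y,y'$ as in the statement yields a configuration for which
$$\big|y^\circ_{t_j}-y'^\circ_{t_j}+\epsilon(N_{t_j}-N'_{t_j})\big|\le2\epsilon,\qquad j=1,\dots,K.\tag{8}$$

Fix a configuration with $\operatorname{dist}(p,\bar p')>\delta$, and let $L_j=t_j-t_{j-1}$. The $j$-th expression in (8) is affine in the inputs before time $t_j$. By Theorem 1, one of $u_{t_{j-1}},\dots,u_{t_j-1}$ enters it with a coefficient of magnitude at least $\delta C^{-L_j}$. That input does not enter the earlier expressions. Conditionally on the earlier inequalities, the $j$-th therefore has probability at most $4B\epsilon C^{L_j}/\delta$.

Since $\sum_jL_j\le T$, a union bound shows that the probability that any such configuration satisfies (8) is at most
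$$C_2^T\epsilon^{K-d}\delta^{-K},\qquad C_2\ge1.$$
Choose $\delta$ to make this equal to $\beta$. Then $\delta\ge\epsilon$, so outside this event $\operatorname{dist}(p,p')\le2\delta$. Absorbing $2\le2^{T/K}$ into the constant gives (7). □

Theorem 2 needs neither stability nor random switching. Assumption 2 is used to show that every large set of times is deep.

**Lemma 3.** *Let Assumption 2 hold and fix $1\le K\le T$. With probability at least $1-1/T$, every set $\mathcal I$ with $|\mathcal I|\ge CK\log(eT/K)$ has depth at least $K$.*

*Proof:* Choose $t_j$ greedily as the first element of $\mathcal I$ for which $(t_{j-1},t_j]$ is informative. If fewer than $K$ times are chosen, the other elements of $\mathcal I$ lie in at most $K$ disjoint noninformative intervals. Their total length $\Lambda$ is at least $|\mathcal I|-K$.

Let $r$ be the length of $W$. A fixed family of at most $K$ disjoint intervals of total length $\Lambda$ contains at least $\Lambda/r-K$ disjoint blocks of length $r$. Given the past, each block spells $W$ backward with probability at least $\mu^r$. So all the intervals are noninformative with probability at most $\exp(-\mu^r(\Lambda/r-K))$.

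A family is determined by its sets of left and right endpoints, so there are at most $(eT/K)^{2K}$ families. For large $C$, the total probability is at most $(eT/K)^{-K}\le1/T$. □

### 3.3 Fault tolerance

We can now state the main identification result.

**Theorem 3.** *Let $p$ be regular and let Assumptions 1 and 2 hold.*

*(a) If $\epsilon=0$ and $T\ge2$, then with probability at least $1-1/T$,*
$$\operatorname{err}(f)=0\quad\text{for all }f\le T/2-C\log T.$$

*(b) Let $0<\epsilon\le1$, $0<\gamma\le1$ and $T\ge\max\{C\gamma^{-2},\log(1/\epsilon)\}$. With probability at least $1-2/T$, every $p'\in\mathcal P$ having an $\epsilon$-trajectory within $\epsilon$ of $y$ at $\gamma T$ or more times satisfies*
$$\operatorname{dist}(p,p')\le(e/\gamma)^{C/\gamma}\,\epsilon.\tag{9}$$
*In particular, (9) bounds $\operatorname{err}(f)$ for all $f\le(1-\gamma)T/2$.*

*Proof:* (a) Take $K=d+1$. We may assume $T\ge K$, since otherwise the range of $f$ is empty for large $C$. A $0$-trajectory is an $\epsilon$-trajectory for every $\epsilon>0$, and the right side of (7) tends to zero as $\epsilon\to0$ for every fixed $\beta$. Hence, almost surely, no model at positive distance from $p$ has a $0$-trajectory equal to $y$ on a set of depth at least $d+1$. Now apply Lemma 3 and (4).

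(b) Take $K=\lceil\theta\gamma T/\log(e/\gamma)\rceil$. Since $\log(e/\gamma)\le1/\gamma$, the lower bound on $T$ ensures that the ceiling at most doubles this number. The threshold in Lemma 3 is then at most $C\theta(2+\log(1/\theta))\gamma T$, which is below $\gamma T$ for small $\theta$.

Apply Theorem 2 with $\beta=1/T$. Since $\log(1/\epsilon)\le T$, the right side of (7) is at most $\epsilon\exp(CT/K)$. This gives (9), and (4) gives the last assertion. □

**Remark 1.** Part (b) also covers missing data. Any $\gamma T$ correct outputs suffice, even if they are selected after the whole experiment is known and form no complete regression row.

Write
$$\gamma_\epsilon=\frac{\log\log(1/\epsilon)}{\log(1/\epsilon)}.$$
In the video experiment of [12], the faulty readings are random. Such faults can be tolerated at rates close to one.

**Corollary 1.** *Let $p$ be regular and let Assumptions 1 and 2 hold. Suppose that, given $u,\sigma,y$ and the fault times, the faulty values are independent with densities at most $B$. Let $\epsilon$ be sufficiently small, $T\ge\log^2(1/\epsilon)$ and $\gamma\ge C\gamma_\epsilon$, and suppose that at least $2\gamma T$ measurements are correct. With probability at least $1-3/T$, every model in $\mathcal P$ that explains $\tilde y$ with the fewest faults satisfies (9).*

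*Proof:* By the rounding in Theorem 2, every $\epsilon$-trajectory is within $\epsilon$ of one of at most $C^T\epsilon^{-d}$ sequences determined by $u$. The probability that some trajectory matches $J$ faulty values is therefore at most $(2C)^T\epsilon^{-d}(2B\epsilon)^J$. For $J=\lceil C_1T/\log(1/\epsilon)\rceil$ with large $C_1$, this is at most $e^{-T}$. Also $J\le\gamma T$ when $\epsilon$ is small.

A minimizing trajectory matches at least $2\gamma T$ measurements, since $y$ does. It therefore matches at least $\gamma T$ correct ones, and Theorem 3(b) applies. □

### 3.4 An algorithm

Suppose that a bound $|y_t|\le Y$ is known, where $Y\ge R$. Set $\bar\epsilon=(2+q+nR+nY)\epsilon$.

> **Algorithm 1: Fewest Faults**
>
> FOR each model in $\mathcal P$ with coefficients in $\epsilon\mathbb Z$:
>
> 1. Form a layered graph whose vertices at time $t$ are the states $x_t\in(\epsilon\mathbb Z\cap[-Y,Y])^n$. Restrict $x_0$ to $[-R,R]^n$.
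> 2. Join $x_{t-1}$ to $x_t$ if their shared entries agree and some submodel satisfies (1) with error at most $\bar\epsilon$.
> 3. Give the edge cost $1$ if the first entry of $x_t$ differs from $\tilde y_t$ by more than $\epsilon$, and cost $0$ otherwise.
> 4. Find a shortest path from time $0$ to time $T$.
>
> RETURN a model $\hat p$ whose shortest path has the least cost.

**Corollary 2.** *Assume the hypotheses of Theorem 3(b), the bound $|y_t|\le Y$, and $\bar\epsilon\le1$. With probability at least $1-2/T$, for every pattern of at most $(1-\gamma)T/2$ faults,*
$$\operatorname{dist}(p,\hat p)\le(e/\gamma)^{C/\gamma}\bar\epsilon.$$
*For fixed $s,n,q$, the algorithm uses $O\big(T(Y/\epsilon)^{s(n+q)+n+1}\big)$ operations.*

*Proof:* Rounding $p$ and $y$ toward zero gives a path with equation errors at most $\bar\epsilon$ and cost at most the number $f$ of faults. The optimal path is therefore an $\bar\epsilon$-trajectory of $\hat p$ that is within $\epsilon$ of $y$ at $T-2f$ or more times. Apply Theorem 3(b) with noise bound $\bar\epsilon$. The operation count is the number of models times the number of possible edges. □

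The algorithm needs neither the key word nor the number of faults.

## 4 Limits of Fault Tolerance

In this section we show that the gap to $1/2$ in Theorem 3 has the right order. A model is *stable under arbitrary switching* if $\|A_w\|\le C\lambda^{|w|}$ for some $\lambda<1$ and all words $w$.

**Theorem 4.** *Let $p$ be regular and let Assumptions 1 and 2 hold.*

*(a) If $\epsilon=0$ and $T$ is sufficiently large, then with probability at least $1-1/T$,*
$$\operatorname{err}(f)>0\quad\text{for all }f\ge T/2-\theta\log T.$$

*(b) Suppose also that $p$ is stable under arbitrary switching. If $\epsilon>0$ is sufficiently small and $T\ge\log^2(1/\epsilon)$, then with probability at least $1-1/T$,*
$$\operatorname{err}(f)\ge\min_i|c_1(i)|\quad\text{for all }f\ge(1/2-\theta\gamma_\epsilon)T.$$

*Proof:* (a) Let $L$ be the largest integer with $\mu^L\ge T^{-1/2}$. The probability that $\sigma$ contains no run $1^L$ is at most $(1-T^{-1/2})^{\lfloor T/L\rfloor}\le1/T$.

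Suppose such a run exists. Perturb $c_1(2)$ and keep $\sigma$. Since the $A_i$ are invertible, we can choose the initial state of the perturbed model so that its state just before the run equals the true one. For a small enough perturbation, the model and initial state satisfy the a priori bounds. The two trajectories agree throughout the run. As $L$ is of order $\log T$, the claim follows from (4).

(b) Let $p'$ be obtained from $p$ by replacing submodel 2 with the *hold* submodel $y_t=y_{t-n}$. Then $\operatorname{dist}(p,p')\ge\min_i|c_1(i)|$. Holding for a multiple of $n$ steps leaves the state unchanged. We construct an $\epsilon$-trajectory of $p'$ that agrees with $y$ during many long runs of submodel 1.

*Digits.* Write $A=A_1$. Running submodel 1 for $n$ steps without noise maps a state $x$ to $A^nx+Gv$, where $v\in[-1,1]^{n+q-1}$ collects the inputs used. Since $c_1(1)\ne0$, the matrix $G$ has rank $n$. Choose a ball $\mathcal B$ centered at zero and contained in $G[-1,1]^{n+q-1}$.

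The set $A^n\mathcal B$ contains a ball centered at zero. We can therefore partition the input cube into finitely many small cubes, called *digits*, with the following property:
$$\text{for each }x\in\mathcal B\text{ there is a digit all of whose points }v\text{ satisfy }A^{-n}(x-Gv)\in\mathcal B.\tag{10}$$

A *frame* is an interval of $2n$ steps. The competitor holds during its first half. It either holds during the second half as well, or *uses* the frame by running submodel 1. The digit of a frame is the one containing the corresponding vector $v$. Since $q\le n$, different frames involve disjoint inputs. Their digits are independent, and each digit has probability at least a fixed positive constant.

*Steering.* Let $\ell=\lceil C_1\log(1/\epsilon)\rceil$. The expected number of frames needed to collect every digit is bounded. By Markov's inequality, a stretch of $C_2\ell$ frames, with $C_2$ a large integer, can with probability at least $1/2$ be divided into $\ell$ consecutive groups that each contain every digit.

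Suppose this happens, and let $x^{(\ell)}\in\mathcal B$ be any target. Working backward with (10), select one frame from each group, with input vector $v_j$, so that
$$x^{(j-1)}=A^{-n}(x^{(j)}-Gv_j)\in\mathcal B,\qquad j=\ell,\dots,1.$$
A competitor that starts at $x'$ and uses exactly these frames ends at
$$x^{(\ell)}+A^{n\ell}(x'-x^{(0)}).$$
By stability, all true states are bounded by a constant. If $x'$ is a true state and $C_1$ is large, the endpoint is within $\epsilon/2$ of the target. One further hold of $n$ steps, with noise at most $\epsilon/2$, reaches the target exactly.

*Targets.* By stability, there are a multiple $L_0$ of $n$ and a number $\delta\in(0,1)$ with the following property for small $\epsilon$: after $L_0$ consecutive inputs of magnitude at most $\delta$, the true state lies in $\mathcal B$. Let $L$ be the largest multiple of $n$ with $\mu^L\ge\ell^{-1/2}$. Then $L$ is of order $\log\ell$.

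A *slot* is an interval of length $L_0+L$. It is *good* if its first $L_0$ inputs have magnitude at most $\delta$ and its last $L$ modes equal 1. Given the past, this has probability at least $\theta\ell^{-1/2}$. Among $\lceil C_3\sqrt\ell\,\rceil$ consecutive slots, one is therefore good with probability at least $1/2$.

*Assembly.* Divide time into epochs, each consisting of a steering stretch followed by these slots. An epoch has length $O(\ell)$, and this length is a multiple of $n$. Call it successful if the steering stretch has the required groups and some slot is good. Given the past, success has probability at least $1/4$.

There are at least $\theta T/\ell\ge\theta'\sqrt T$ complete epochs. By Azuma's inequality, at least one eighth of them succeed with probability at least $1-1/T$.

The competitor starts at the true initial state and holds through unsuccessful epochs. In a successful epoch, it takes as its target the true state after the first $L_0$ steps of a good slot. It steers to this target and holds until that time, making the small correction in the last $n$ steps. It then runs submodel 1 with the true noise for $L$ steps, agreeing exactly with $y$, and holds for the rest of the epoch. Thus every epoch starts with the competitor at some earlier true state, as the steering step requires.

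The total agreement is at least $\theta TL/\ell\ge\theta'\gamma_\epsilon T$. The claim follows from (4). □

**Remark 2.** The constructed trajectory is bounded, and its hold steps use only half of the noise budget. The hold submodel can therefore be replaced by any submodel within $\theta\epsilon$ of it, including a minimal one. The construction does rely on the competitor's switching being unrestricted, as it is in the consistency set of [12].

Taking $\gamma$ to be a large multiple of $\gamma_\epsilon$ in (9) and combining with Theorem 4(b) locates the transition.

**Corollary 3.** *Let $p$ be regular and stable under arbitrary switching, and let Assumptions 1 and 2 hold. For sufficiently small $\epsilon>0$ and $T\ge\log^2(1/\epsilon)$, with probability at least $1-3/T$,*
$$\operatorname{err}(f)\le\sqrt\epsilon\quad\text{if }\ \frac fT\le\frac12-C\gamma_\epsilon,
\qquad\qquad
\operatorname{err}(f)\ge\min_i|c_1(i)|\quad\text{if }\ \frac fT\ge\frac12-\theta\gamma_\epsilon.$$

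## 5 Illustrative Examples

### 5.1 A regular system

The numerical example of [12] has $n=2$, $q=1$ and three submodels, with $(a_1,a_2,c_1)$ equal to
$$(0.2,\ 0.24,\ 2),\qquad(-1.4,\ -0.53,\ 1),\qquad(1.7,\ -0.72,\ 0.5).$$
The nine numbers $\chi(i,j)=a_1(i)c_1(j)/c_1(i)$ are
$$0.2,\ 0.1,\ 0.05,\qquad-2.8,\ -1.4,\ -0.7,\qquad6.8,\ 3.4,\ 1.7.$$
They are distinct, which gives condition 1. The first and third submodels have poles $\{0.6,-0.4\}$ and $\{0.9,0.8\}$, which gives condition 2.

Here $m=3$, and $E(ijk)$ is the plane
$$h_3=\chi(j,k)\,h_2+\frac{a_2(i)}{c_1(i)}\,c_1(k)\,h_1.$$
The first coefficient determines $j$ and $k$. The second then determines $i$, since the quotients $a_2(i)/c_1(i)$ are $0.12$, $-0.53$ and $-1.44$. This is condition 3. For condition 4, substitute $h_{l+1}=c'_1(w_l)g_l$ in this equation and compare coefficients of $g_1$. The result is $c_1'(k)/c_1(k)=c_1'(j)/c_1(j)$, as required.

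Suppose the modes are drawn independently, with the third having probability $0.01$. Corrupting its outputs, about 1% of the record, removes it from all fault-free rows. Theorem 3 shows that it is nevertheless identified to accuracy $O(\epsilon)$ from a long record with 49% arbitrary faults. These faults may cover each of its outputs and the next twenty as well.

### 5.2 Memory and rich switching are both needed

If $n_a=0$, changing one submodel affects only the times at which it is active. Faults at half of those times then prevent identification.

Similarly, suppose the three submodels above are run in three consecutive stretches of equal length. Changing the last submodel leaves the first $2T/3$ outputs unchanged, so $\lceil T/6\rceil$ faults prevent identification. Theorem 3 thus cannot hold for all switching sequences that merely visit each submodel often.

## 6 Conclusions

For generic switched ARX systems with $1\le n_c\le n_a$, under random inputs and rich switching, the tolerable rate of output faults approaches $1/2$. The lower limits of row deletion come from discarding the information that the state carries across a fault. We determined the order of the gap to $1/2$ without noise, and also with noise for systems that are stable under arbitrary switching.

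The constants depend on the key word and may be very large. Algorithm 1 establishes computability in time linear in the record length, but it is not practical for large orders. We have not treated input faults, the case $n_c>n_a$, or hard dwell-time constraints. It also remains open whether a convex relaxation can approach these fault rates.

## A Almost every model is regular

*Proof of Lemma 1:* Condition 1 fails only on a proper algebraic set, because for $i\ne i'$ the difference $\chi(i,j)-\chi(i',j')$ depends nontrivially on $a_1(i)$. Condition 2 fails only within a countable union of proper algebraic sets.

For the other conditions we use the following test models. All submodels have the same denominator, with distinct positive poles, and $c(i)=b_ie_j$, where $j\in\{1,q\}$ and $b_1,\dots,b_s$ are distinct primes. All coefficients of the denominator are nonzero. Since $e_1$ is cyclic for a companion matrix, the sequence $g$ in (2) ranges over all solutions of the common recursion. Also $h_k=b_{w_{k-j}}g_{k-j}$. Hence $E(w)$ has dimension $n$ and is obtained by scaling the coordinates of $S(a)$ by $b_{w_k}$, for $k$ in
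$$I_j=\{q-j,\dots,m-j\}.$$

*Condition 3.* The test models show that each $H_p(w)$ has rank $n$ outside a proper algebraic set. For each pair $w\ne w'$, it remains to find one model for which the stacked matrix formed by $H_p(w)$ and $H_p(w')$ has rank greater than $n$.

Since $I_1\cup I_q$ contains all positions, choose $j$ so that $w$ and $w'$ differ on $I_j$. On any $n+1$ consecutive coordinates, $S(a)$ projects onto a hyperplane whose normal has no zero entry. So the only diagonal matrices preserving $S(a)$ are scalar. If $E(w)=E(w')$ in the test model, the ratio $b_{w_k}/b_{w'_k}$ is therefore constant on $I_j$. Since the $b_i$ are distinct primes, both words must be constant on $I_j$, with letters $i\ne i'$.

In that remaining case, keep the numerators and choose different denominators with all $a_n$ nonzero. Then $E(w)=S(a(i))\ne S(a(i'))=E(w')$.

*Condition 4.* Where all $H_p(w)$ have rank $n$, the stated inclusions are linear equations in $c'$ whose coefficients are polynomials in $p$. They are given by minors of order $n+1$. The vector $c$ always solves them. By semicontinuity of rank, it suffices to show that the solution space is one-dimensional for the test model with $j=1$.

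Let $c'$ be a solution. Put $r=n+q-1$, and take the word $w$ with $w_r=i\ne1$ and all other letters equal to 1. For every solution $g$ of the common recursion, there is a solution $\tilde g$ such that
$$\sum_jc'_j(w_{k-j})g_{k-j}=b_{w_{k-1}}\tilde g_{k-1},\qquad q\le k\le m=r+q.\tag{A.1}$$
The $n$ equations with $q\le k\le r$ involve only the letter 1. Solutions of the recursion that agree at $n$ consecutive indices are equal, so
$$b_1\tilde g_{k-1}=\sum_jc'_j(1)g_{k-j}\quad\text{for all }k\ge q.\tag{A.2}$$
Subtract (A.2) from (A.1) at $k=r+j$. For $2\le j\le q$ this gives $c'_j(i)=c'_j(1)$. For $j=1$ it gives
$$\tilde g_r=\kappa g_r,\qquad\kappa=\frac{c_1'(i)-c_1'(1)}{b_i-b_1}.$$
Since $q\le n$, the values $g_r,\dots,g_{r-q+1}$ can be prescribed arbitrarily. Equation (A.2) at $k=r+1$ now yields $c'(1)=\kappa b_1e_1$. In particular, $\kappa$ does not depend on $i$, and $c'(i)=\kappa b_ie_1$ for all $i$. □

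## B Existence of a key word

*Proof of Lemma 2:* We first show that, for $z\ne0$, the orbit $\{zA_w\}$ over all words is not contained in finitely many hyperplanes.

Let $\mathcal U$ be the smallest finite union of subspaces containing the orbit. It exists because such unions are closed under intersection and, being algebraic sets, satisfy the descending chain condition. The set $\mathcal UA_i^{-1}$ also contains the orbit, so $\mathcal UA_i\subset\mathcal U$. Thus each $A_i$ permutes the components of $\mathcal U$ of largest dimension. Let $V\ne\{0\}$ be one of them.

Label the two submodels in condition 2 as 1 and 2. For $i=1,2$, some power $A_i^r$ preserves $V$. That power has simple eigenvalues, so $A_i$ is a polynomial in it and also preserves $V$.

Write $A_1-A_2=e_1\zeta$, where $\zeta$ is a row vector. If $xe_1=0$ for all $x\in V$, the two matrices agree on $V$ and share an eigenvalue, which is excluded. Otherwise $\zeta\in V$, and they induce the same map on $\mathbb R^n/V$. Since they share no eigenvalue, $V=\mathbb R^n$. This proves the claim.

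Now let $M=s^{m+1}$ and fix $v\in[s]^{m+1}$. To each word $U$, associate the span of the vectors
$$\nu_M(A_{U_0}\cdots A_{U_{\ell-1}}),$$
where $\ell$ ranges over the occurrences of $v$ in $U$ and matrices are regarded as vectors. Choose $U$ so that this span has the largest possible dimension.

Suppose that, for some $z\ne0$, the corresponding vectors $zA_{U_0}\cdots A_{U_{\ell-1}}$ lie in $M$ hyperplanes with normals $\xi_1,\dots,\xi_M$. The form
$$X\mapsto\prod_{l=1}^M zX\xi_l$$
is a linear functional of $\nu_M(X)$ and vanishes on the span. For any word $w$, maximality implies that the word $Uwv$ has the same span. So the form vanishes at $A_UA_w$. The whole orbit of $zA_U\ne0$ then lies in the $M$ hyperplanes, contrary to the claim.

Let $W$ be the concatenation of these words $U$, one for each $v$. Since the $A_i$ are invertible, the same conclusion holds for the occurrences of each $v$ in $W$. Thus, for every $z\ne0$ and every coloring with $M$ colors, the vectors of some color span $\mathbb R^n$.

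For a unit vector $z$, maximize the least singular value over sets of $n$ occurrences of one color, and then minimize over the finitely many choices of $v$ and of the coloring. The result is a positive continuous function on the unit sphere. Its minimum is the required $\alpha_0$. □
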